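# Instance-by-instance limits on quantum speedups for linear and second-order cone programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare quantum and classical algorithms for normalised, fixed-trace second-order cone programs (SOCPs) on each individual instance. We use the access models of Franco Garrido, Dalzell and McArdle: amplitude oracles for quantum algorithms, and sample-and-query access for classical ones. Consider any quantum algorithm that returns primal–dual solutions of precision $1/\gamma$ and is unlikely to return a wrong one on any input. Suppose it takes $Q$ queries on some instance whose data lie a constant factor inside the normalisation bound. We give a single classical algorithm that solves that instance in time $\widetilde O(Q^2)$ if it is a linear program (LP), and in time $\widetilde O(Q^2\min\{Q,\gamma^2\})$ in general. The speedup is thus at most quadratic for LPs and at most cubic for SOCPs.

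The two classes really differ. If the primal direction must be given as a combination of constraint rows, there are SOCPs with one cone that take $\widetilde O(\gamma)$ quantum queries and $\widetilde\Omega(\gamma^{12/5})$ classical queries.

## 1 Introduction

**Motivation.** Franco Garrido, Dalzell and McArdle [FDM25] studied SOCPs with $m$ constraints and $n$ variables in $r$ cones, at inverse precision $\gamma$. Their multiplicative weights (MW) algorithms cost $\widetilde O(\sqrt r\gamma^5+\sqrt m\gamma^4)$ quantumly and $\widetilde O(n\gamma^4+m\gamma^6)$ classically. They named two possible sources of a super-quadratic speedup: large cones, where $r\ll n$, and special instances whose Gibbs states can be prepared quickly.

Better worst-case bounds cannot settle the second possibility, because it concerns instances on which a quantum algorithm beats its own worst case. To settle it, one needs a classical algorithm that becomes faster on every instance on which some quantum algorithm does.

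**Our results.** We give such an algorithm. Every approximate primal–dual solution leaves a slack in each constraint and each cone. Add $1/\gamma$ to each slack and call the result $\Delta_i$. Define the *hardness* of the instance as
$$H=\min_{\text{solutions}}\ \sum_i\Delta_i^{-2}.$$
Up to constants, $H$ lies between $m+r+\gamma^2$ and $(m+r)\gamma^2$. Call a solver *sound* if, on every normalised input, it returns a wrong solution with probability at most $1/3$. We prove three results.

1. A classical algorithm that does not know $H$ finds a solution in time $\widetilde O(H)$ for LPs and $\widetilde O(H\min\{\sqrt H,\gamma^2\})$ for SOCPs (Theorem 1).
2. Every sound quantum solver needs $\Omega(\sqrt H)$ amplitude queries on every instance whose data are bounded by $1/8$ (Theorem 2). This holds even if the solver was designed for that instance.
3. Suppose primal directions must be given as combinations of rows, as they are here and in [FDM25]. Then the classical cost $H^{3/2}$ is sometimes necessary. Moreover, on one family of SOCPs a sound quantum solver achieves a speedup of degree $12/5$ (Theorem 3).

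In the worst case the first bound is $\widetilde O((r+m)\gamma^4)$. This answers the question in [FDM25] of whether $n$ can be replaced by $r$ classically, although our primal output is not of Gibbs form.

**Significance and commentary on LP versus SOCP.** For sound solvers, neither fast thermalisation nor any other technique gives more than a quadratic speedup on an LP, or on an SOCP at fixed precision. Large cones do allow more, but only through the precision and never beyond degree three. We do not determine the exact exponent for SOCPs, which lies in $[12/5,3]$.

The quantum lower bound does not cover algorithms that rely on a promise they cannot check, that return only a value or a quantum state, or that read binary entries in superposition. The family in Theorem 3 is artificial.

**Comparison to current methods.** The algorithm of Grigoriadis and Khachiyan [GK95] solves LPs of this form in time $\widetilde O((m+r)\gamma^2)$, which is the worst case of our bound. Sublinear algorithms with Euclidean constraints appear in [CHW12], and for sparse semidefinite programs in [BDGV26]. Improved quantum worst-case bounds for LPs appear in [BGJST23]. Limits on speedups are known for permutation-invariant problems [HLYZ26], and a quartic gap is known for dequantized linear algebra [CHKO26]. These results compare worst-case costs.

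Sums of inverse squared gaps govern best-arm identification, whose quantum cost is the square root of the sum [WYLC21]. For games with noisy payoffs, instance-dependent bounds are known for two columns [MJR23], for pure equilibria [MBJR24], and through LP methods [JZ26]. Corollary 2 gives matching bounds for finding an equilibrium together with its value, with no assumption on supports or uniqueness.

We borrow Tsallis weights and the self-bounding argument from [ZS21], the exponent $2/3$ from [RS20], and the use of self-bounding in games from [ILTW25]. We add two ingredients. The first is a probing rule, combined with a second averaging, that certifies all constraints at once. The second is a way to track and evaluate cone directions at a cost controlled by $H$.

**Structure.** Section 2 defines the problem and the access models. Section 3 gives the algorithm in terms of a payoff oracle and proves its convergence. Section 4 implements it classically. Section 5 proves the quantum lower bound, and Section 6 proves the separation.

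## 2 Background

### 2.1 Second-order cones

The $k$th cone is $\mathcal L^{(k)}=\{(x_0,\vec x):\|\vec x\|\le x_0\}$, and $\|(x_0,\vec x)\|_{\rm soc}=|x_0|+\|\vec x\|$. Let $\mathcal X$ be the set of $\mathbf x\in\mathcal L^{(1)}\times\dots\times\mathcal L^{(r)}$ with $\sum_kx^{(k)}_0=1$. Up to a factor of two, this is the unit-trace slice of [FDM25]. The program is an LP if every cone has size one.

### 2.2 Second-order cone programs

An instance consists of matrices $A^{(1)},\dots,A^{(r)}$ with $m$ rows and a vector $\mathbf b\in\mathbb R^m$. It is *bounded by* $\beta$ if $\|A^{(k)}_{j,:}\|_{\rm soc}\le\beta$ and $|b_j|\le\beta$ for all $j,k$. It is *normalised* if it is bounded by 1.

Write $\alpha_{jk}=A^{(k)}_{j0}-b_j$, and let $\vec a_{jk}$ be the vector part of $A^{(k)}_{j,:}$. For $\mathbf x\in\mathcal X$ and a probability vector $\mathbf y\in\mathbb R^m$, define
$$f_j(\mathbf x)=\sum_kA^{(k)}_{j,:}\mathbf x^{(k)}-b_j,\qquad \tilde f_k(\mathbf y)=\sum_jy_j\alpha_{jk}-\Big\|\sum_jy_j\vec a_{jk}\Big\|.$$
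The primal problem minimises $\max_jf_j$, and the dual maximises $\min_k\tilde f_k$. Cauchy–Schwarz gives weak duality in the form
$$\sum_kx_0^{(k)}\tilde f_k(\mathbf y)\le\sum_jy_jf_j(\mathbf x).\tag{1}$$
The two optimal values agree by the minimax theorem.

Fix $0<\theta\le1/8$ and put $\gamma=1/\theta$.

**Definition 1 (Solution).** A *$\theta$-solution* is a triple $(v,\mathbf x,\mathbf y)$ with $f_j(\mathbf x)\le v+\theta$ for all $j$ and $\tilde f_k(\mathbf y)\ge v-\theta$ for all $k$.

By [FDM25, Lemma 1], solving a normalised SOCP with strong duality and trace bounds $R,\tilde R$ to error $\epsilon$ reduces to logarithmically many such problems, with $\gamma=\Theta(R\tilde R/\epsilon)$.

**Definition 2 (Hardness).** For a $\theta$-solution, put
$$\Delta_j=v+2\theta-f_j(\mathbf x),\qquad\Delta_k=\tilde f_k(\mathbf y)-v+2\theta.$$
The *hardness* $H$ is the minimum of $\sum_j\Delta_j^{-2}+\sum_k\Delta_k^{-2}$ over all $\theta$-solutions.

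Constraints $j$ and cones $k$ form two disjoint index sets, which we call *sides*. The letter $i$ denotes an index on either side. On a normalised instance every $\Delta_i$ lies in $[\theta,7]$, and by (1) some $\Delta_j$ is at most $3\theta$. Hence
$$\max\{(m+r)/49,\ \gamma^2/9\}\le H\le(m+r)\gamma^2.\tag{2}$$

**Definition 3 (Solvers).** A *solver* either abstains or outputs a classical string. The string specifies $v$ and $\mathbf y$ explicitly, and it determines $\mathbf x$ once $A$ is given.

- The solver is *sound* if, on every normalised instance, it outputs something other than a $\theta$-solution with probability at most $1/3$.
- It *solves an instance within $Q$ queries* if, with probability at least $2/3$, it outputs a $\theta$-solution after at most $Q$ queries.
- Its output is in *row-span form* if the string alone determines vectors $\mathbf z^{(k)}\in\mathbb R^m$ such that each $\vec x^{(k)}$ is a nonnegative multiple of $\sum_jz^{(k)}_j\vec a_{jk}$.

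The Gibbs points $\mathbf x\propto e^{-A^\top\mathbf z}$ of [FDM25] are in row-span form.

### 2.3 Access model

**Quantum access.** The algorithm may call the unitaries
$$O_R|j,k\rangle|0\rangle|0\rangle=|j,k\rangle\Big(\sum_cA^{(k)}_{jc}|c\rangle|0\rangle+|{\rm garbage}\rangle|1\rangle\Big),\qquad O_{\mathbf b}|j\rangle|0\rangle=|j\rangle\Big(b_j|0\rangle+\sqrt{1-b_j^2}\,|1\rangle\Big),$$
as well as their inverses and controlled versions. They are block diagonal in $(j,k)$ and in $j$, respectively, and are otherwise arbitrary. Soundness is required for every such choice of oracles.

**Classical access.** The algorithm may read $A^{(k)}_{jc}$, $b_j$ or $\|A^{(k)}_{j,:}\|$. It may also sample $c$ with probability proportional to $|A^{(k)}_{jc}|^2$. Each of these operations counts as one query.

Queries, arithmetic, elementary functions and drawing a uniform random number take unit time. The notation $\widetilde O$ hides powers of logarithms of $m$, $r$, $\gamma$ and the inverse failure probability.

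## 3 Polynomial weights approach to SOCP

The two sides play a repeated game. An index whose score lags by $g$ receives weight proportional to $g^{-3}$, in place of the exponentially small weight of MW. Its score is updated at a rate proportional to $g^{-2}$.

Let $\xi\le1/3$ be the allowed failure probability, and let $\Lambda=\lceil C_0\log((m+r)\gamma/\xi)\rceil$ for a sufficiently large absolute constant $C_0$. The constants hidden by $O(\cdot)$ in this section do not depend on $C_0$. The algorithm takes a guess $\hat H\in[m+r,\ 2\Lambda^{18}(m+r)\gamma^2]$ and uses the parameters
$$K=\Lambda^5,\qquad\eta=\Lambda^{-3},\qquad T=\lceil\Lambda^{14}\gamma^2\rceil,\qquad\sigma_t=K\sqrt t,\qquad\nu_t=\hat H/t.$$
Write $z^+=\max\{1,z\}$, and define
$$\phi(z)=\begin{cases}\frac12z^{-2}&z\ge1,\\[2pt] \frac16+\frac13e^{3(1-z)}&z\le1,\end{cases}\qquad\chi(z)=-\phi'(z)=\begin{cases}z^{-3}&z\ge1,\\[2pt] e^{3(1-z)}&z\le1.\end{cases}$$
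Then $0<\phi\le\frac12z^+\chi$ and $\phi''=3\chi/z^+$. Both $z^+\chi$ and $\phi''$ are nonincreasing. Each grows by at most a constant factor when $z$ decreases by $z^+/2$.

### 3.1 Payoff oracle

In round $t$ the algorithm draws a constraint $j_t$. Put $\vec u_{t,k}=\sum_{s\le t}\vec a_{j_sk}$. The direction of cone $k$ in round $t$ is
$$\vec w_{t,k}=-\vec u_{t-1,k}/N_{t,k},$$
where $N_{t,k}\ge\sqrt t$ is a number chosen below. These vectors are never written down.

**Definition 4 (Payoff oracle).** Given $j,k$ in round $t$, and provided $\|\vec w_{t,k}\|\le1$, the oracle returns a fresh random variable $Z$ with $\mathbb EZ=\langle\vec a_{jk},\vec w_{t,k}\rangle$ and $\mathbb EZ^2\le2$.

For LPs the oracle simply returns zero.

### 3.2 Main algorithm

**Algorithm 1.** Start with $\hat L_{0,i}=\Gamma_{0,i}=E_{0,k}=N_{0,k}=0$. For $t=1,\dots,T$, perform the following steps.

1. *Weights.* On each side, choose $\lambda_t$ so that $\sum_i\chi(z_{t,i})=\nu_t$, where $z_{t,i}=(\lambda_t-\hat L_{t-1,i})/\sigma_t$. Set
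$$p_{t,i}=\frac{\chi(z_{t,i})}{\nu_t},\qquad g_{t,i}=\sigma_tz_{t,i}^+,\qquad\mu_t=\lambda_t+\Lambda\sigma_t,\qquad\Gamma_{t,i}=\Gamma_{t-1,i}+\frac{\mu_t-\hat L_{t-1,i}}t.$$

2. *Directions.* Put $\tau_{t,k}=5\eta\Gamma_{t,k}$. Let $N_{t,k}$ be the least $N\ge\max\{N_{t-1,k},\tau_{t,k}\}$ with $N^2\ge E_{t-1,k}+N\tau_{t,k}$.

3. *Play.* Draw $j_t$ and $k_t$ independently from the weights on the two sides. Let $\mathbf x_t\in\mathcal X$ equal $(1,\vec w_{t,k_t})$ in cone $k_t$ and zero elsewhere. This defines the gains
$$\ell_{t,j}=f_j(\mathbf x_t),\qquad\ell_{t,k}=-\alpha_{j_tk}+\zeta_{t,k},\qquad\text{where }\zeta_{t,k}=-\langle\vec a_{j_tk},\vec w_{t,k}\rangle.$$

4. *Probe.* Put $h_{t,i}=\min\{g_{t,i},\Gamma_{t,i},Kt\}$. Probe index $i$ with a probability $\pi_{t,i}\ge(\sigma_t/h_{t,i})^2$ that is determined by earlier rounds. For a probed index, estimate $\ell_{t,i}$ with one call to the payoff oracle, divide by $\pi_{t,i}$, and clip to $[-h_{t,i}/K,\,h_{t,i}/K]$. Call the result $\hat\ell_{t,i}$. For cones, define $\hat\zeta_{t,k}$ in the same way. Both are zero if the index is not probed.

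5. *Update.* Set $\hat L_{t,i}=\hat L_{t-1,i}+\hat\ell_{t,i}$ and $E_{t,k}=E_{t-1,k}+2N_{t,k}\hat\zeta_{t,k}$.

After the last round, let $S=\sum_{t\le T}(t-1)/t\ge T/2$, and on each side let $U=\frac1S\sum_{t\le T}\mu_t/t$. If $U^{\rm row}+U^{\rm cone}>2\theta$, abstain. Otherwise output
$$v=\frac{U^{\rm row}-U^{\rm cone}}2,\qquad\bar{\mathbf x}=\frac1S\sum_{t\le T}\frac1t\sum_{s<t}\mathbf x_s,\qquad\bar{\mathbf y}=\frac1S\sum_{t\le T}\frac1t\sum_{s<t}\mathbf e_{j_s}.$$
The list $(j_t,k_t,N_{t,k_t})_{t\le T}$ describes this output in row-span form.

We record some bounds that hold on every run. Since $\chi(z_{t,i})\le\hat H$, we have $z_{t,i}\ge1-\Lambda$. Therefore
$$\mu_t-\hat L_{t-1,i}\ge g_{t,i}\ge\sigma_t,\qquad\Gamma_{t,i}\ge\sum_{s\le t}g_{s,i}/s\ge\sigma_t.\tag{3}$$
In particular, $\Gamma_{t,i}$ increases with $t$, $h_{t,i}\ge\sigma_t$, and $\eta\Gamma_{t,i}\ge\sqrt t$.

Clipping gives $|\hat L_{t,i}|\le t^2$, and $\hat H\ge m+r$ gives $\min_iz_{t,i}\le t^{1/3}$ on each side. So $\lambda,\mu,\hat L,g,\Gamma$ and $U$ are all bounded in absolute value by $e^{\Lambda/10}$.

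### 3.3 Convergence of the main algorithm

For the analysis, replace any $\vec w_{t,k}$ of norm greater than one by zero. We will see that, with high probability, no replacement occurs.

Condition on the earlier rounds and on $j_t,k_t$. A raw gain estimate has second moment at most 12. Clipping a variable $X$ at level $c$ changes its mean by at most $\mathbb EX^2/c$. Hence
$$|\hat\ell_{t,i}|\le\frac{h_{t,i}}K,\qquad\mathbb E\hat\ell_{t,i}^2\le\frac{12h_{t,i}^2}{K^2t},\qquad|\mathbb E\hat\ell_{t,i}-\ell_{t,i}|\le\frac{12h_{t,i}}{Kt}.\tag{4}$$
The same bounds hold for $\hat\zeta_{t,k}$.

**Lemma 1 (Accuracy of the scores).** There is an event $\mathcal E$ of probability at least $1-e^{-\Lambda}$ on which, for all $t,i,k$,
$$\Big|\sum_{s\le t}(\hat\ell_{s,i}-\ell_{s,i})\Big|\le\eta\Gamma_{t,i},\qquad\Big|\sum_{s\le t}(\hat\zeta_{s,k}-\zeta_{s,k})\Big|\le\eta\Gamma_{t,k}.$$

*Proof.* By (3) and (4), the accumulated bias is at most $12\Gamma_{t,i}/K\le\eta\Gamma_{t,i}/2$. The remaining error is a martingale.

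Fix a power of two $G$, and stop this martingale before the first round in which $\Gamma_{s,i}>G$. This is permitted because $\Gamma_{s,i}$ is known before the random choices of round $s$. The stopped martingale has increments at most $c=2G/K$ and total conditional variance at most $V=12\Lambda G^2/K^2$.

By Freedman's inequality [Fre75], it ever exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2V+2ca/3))$. For $a=\eta G/4$, this is $e^{-\Omega(\Lambda^2)}$. Take a union bound over the indices and the $O(\Lambda)$ relevant values of $G$. At time $t$, use the value with $G/2<\Gamma_{t,i}\le G$. ∎

**Lemma 2 (The directions).** On $\mathcal E$, no replacement occurs, and
$$\sum_{s\le t}\zeta_{s,k}\ge\|\vec u_{t,k}\|-\Lambda\tau_{t,k}\qquad\text{for all }t,k.$$

*Proof.* We drop the index $k$. Suppose that no replacement has occurred before round $t$. Then for $s<t$,
$$\|\vec u_s\|^2-\|\vec u_{s-1}\|^2=2N_s\zeta_s+\|\vec a_{j_s}\|^2.\tag{5}$$
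The sequence $N_s$ is nondecreasing, so summation by parts and Lemma 1 give
$$\big|\,\|\vec u_{t-1}\|^2-E_{t-1}\big|\le4N_t\eta\Gamma_t+t\le N_t\tau_t.$$
By step 2, $\|\vec u_{t-1}\|\le N_t$. This proves the first claim by induction.

If $N_s>N_{s-1}$, then either $N_s=\tau_s$ or $N_s^2=E_{s-1}+N_s\tau_s$. In both cases $\|\vec u_{s-1}\|^2\ge N_s^2-2N_s\tau_s$. One consequence is $N_t\le t+2\tau_t$, so $1+\log N_t\le\Lambda$. Now divide (5) by $2N_s$ and sum:
$$\begin{aligned}\sum_{s\le t}\zeta_s&\ge\frac{\|\vec u_t\|^2}{2N_t}+\sum_{s=2}^t\frac{\|\vec u_{s-1}\|^2}2\Big(\frac1{N_{s-1}}-\frac1{N_s}\Big)-\sqrt t\\&\ge\frac{\|\vec u_t\|^2}{2N_t}+\sum_{s=2}^t\frac{N_s-N_{s-1}}2\Big(1-\frac{2\tau_s}{N_s}\Big)-\sqrt t\\&\ge\frac{\|\vec u_t\|^2}{2N_t}+\frac{N_t}2-\tau_t(1+\log N_t).\end{aligned}$$
The last line uses $N_1=\tau_1\ge1$. Its first two terms sum to at least $\|\vec u_t\|$. ∎

Define the true scores
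$$L_{t,j}=\sum_{s\le t}f_j(\mathbf x_s),\qquad L_{t,k}=\|\vec u_{t,k}\|-\sum_{s\le t}\alpha_{j_sk}.$$
Thus $-L_{t,k}/t$ is the value of $\tilde f_k$ at the empirical distribution of $j_1,\dots,j_t$. On $\mathcal E$, Lemmas 1 and 2 give
$$L_{t-1,i}\le\mu_t-(\mu_t-\hat L_{t-1,i})+6\Lambda^{-2}\Gamma_{t,i}.\tag{6}$$

**Proposition 1 (Correctness).** On $\mathcal E$, for any guess $\hat H$, we have $f_j(\bar{\mathbf x})\le U^{\rm row}$ and $\tilde f_k(\bar{\mathbf y})\ge-U^{\rm cone}$ for all $j,k$. Hence any output is a $\theta$-solution.

*Proof.* Divide (6) by $t$ and sum over $t\le T$. The terms in parentheses add up to exactly $\Gamma_{T,i}$. The error terms add up to at most $6\Lambda^{-1}\Gamma_{T,i}$. Therefore $\frac1S\sum_tL_{t-1,i}/t\le U$. The claim follows because $f_j$ is affine and $\tilde f_k$ is concave. ∎

This is the purpose of the second averaging. An index that lagged in the past was probed rarely, so its score is inaccurate. The same lag gives it enough slack in the output to cover the error.

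It remains to show that a sufficiently large guess leads to acceptance at low cost. Fix a solution $(v^*,\mathbf x^*,\mathbf y^*)$ that attains $H$, with slacks $\Delta_i$. Put
$$B_t=\sum_{s\le t}(\Delta_{j_s}+\Delta_{k_s}),\qquad M_t=\sum_ip_{t,i}g_{t,i},\qquad W_t=\sum_{s<t}\frac{\mathbb EM_s}s,$$
where the sum defining $M_t$ runs over both sides. Below we allow $t=T+1$ by performing step 1 once more.

**Lemma 3 (Potential bound).** $\mathbb E[\mu_t^{\rm row}+\mu_t^{\rm cone}]\le O(\Lambda\sigma_t+W_t)$.

*Proof.* On one side, let
$$\Psi_t(\lambda,L)=\lambda+\frac{\sigma_t}{\nu_t}\sum_i\phi\Big(\frac{\lambda-L_i}{\sigma_t}\Big).$$
Step 1 minimises $\Psi_t(\cdot,\hat L_{t-1})$. Call the minimum $\Phi_t$. Then $\lambda_t\le\Phi_t$. Taking $\lambda=K$ shows that $\Phi_1\le2K$.

We bound $\Phi_{t+1}$ by $\Psi_{t+1}(\lambda_t,\hat L_t)$. At the point $(\lambda_t,\hat L_{t-1})$, treating $t$ as a real variable,
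$$\partial_{L_i}\Psi=p_{t,i},\qquad\partial_{L_i}^2\Psi=\frac{3p_{t,i}}{g_{t,i}},\qquad\partial_t\Psi=\frac{\sigma_t}{2\nu_tt}\sum_i(3\phi+z\chi)(z_{t,i})\le\frac5{4t}\sum_ip_{t,i}g_{t,i}.$$
First move $\hat L_{t-1}$ to $\hat L_t$, and then move $t$ to $t+1$. Along this path the $i$th argument of $\phi$ stays above $z_{t,i}-z_{t,i}^+/2$. So the last two expressions remain upper bounds, up to a constant factor. Taylor's theorem gives
$$\Phi_{t+1}\le\Phi_t+\sum_ip_{t,i}\hat\ell_{t,i}+O\Big(\sum_i\frac{p_{t,i}\hat\ell_{t,i}^2}{g_{t,i}}+\frac{M_t}t\Big).$$

By (4) and $h_{t,i}\le g_{t,i}$, the expected increase, given the earlier rounds, is at most $\mathbb E\sum_ip_{t,i}\ell_{t,i}+O(M_t/t)$. On the two sides, the first term equals
$$\pm\sum_{j,k}p_{t,j}p_{t,k}\big(\alpha_{jk}+\langle\vec a_{jk},\vec w_{t,k}\rangle\big),$$
so these terms cancel. Summing over rounds proves the lemma. ∎

**Proposition 2 (Self-bounding).** If $\hat H\ge\Lambda^{18}H$, then
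$$W_t=O(\sigma_t+\theta t/\Lambda),\qquad\mathbb EB_{t-1}=O(\Lambda\sigma_t+\theta t).$$
Moreover, the algorithm accepts with probability at least $0.9$.

*Proof.* We bound each of the two quantities in terms of the other.

On $\mathcal E$, weak duality (1) gives
$$\sum_jy_j^*L_{t,j}\ge\sum_{s\le t}\tilde f_{k_s}(\mathbf y^*),\qquad\sum_kx_0^{*(k)}L_{t,k}\ge-\sum_{s\le t}f_{j_s}(\mathbf x^*).$$
The right-hand sides add up to $B_t-4\theta t$.

Let $G_t\ge0$ be the sum of $\mu_t-\hat L_{t-1,i}$ over both sides, with weights $y_j^*$ and $x_0^{*(k)}$. Summing (6) with these weights gives
$$B_{t-1}+G_t\le\mu_t^{\rm row}+\mu_t^{\rm cone}+4\theta t+6\Lambda^{-2}\sum_{s\le t}G_s/s.$$
Take expectations. The complement of $\mathcal E$ contributes at most 1. By Lemma 3,
$$\mathbb EB_{t-1}+\mathbb EG_t\le O(\Lambda\sigma_t+\theta t+W_t)+\tfrac12\max_{s\le t}\mathbb EG_s.$$
The first term on the right is nondecreasing in $t$, so twice that term bounds $\max_{s\le t}\mathbb EG_s$. Hence
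$$\mathbb EB_{t-1}=O(\Lambda\sigma_t+\theta t+W_t).\tag{7}$$

For the other direction, note that $z_{s,i}=(\nu_sp_{s,i})^{-1/3}$ whenever $z_{s,i}\ge1$. On one side, put $d=\sum_ip_{s,i}\Delta_i$. Hölder's inequality gives $\sum_ip_{s,i}^{2/3}\le H^{1/3}d^{2/3}$. Therefore
$$\sum_ip_{s,i}g_{s,i}\le\sigma_s\Big(1+\nu_s^{-1/3}\sum_ip_{s,i}^{2/3}\Big)\le\sigma_s\big(1+\Lambda^{-6}(\sqrt s\,d)^{2/3}\big)\le2\sigma_s+\frac{sd}\Lambda.$$
Adding the two sides and summing over rounds yields
$$W_t\le8\sigma_t+\mathbb EB_{t-1}/\Lambda.\tag{8}$$
For large $\Lambda$, (7) and (8) imply the stated bounds.

Lemma 3 now gives
$$\mathbb E[U^{\rm row}+U^{\rm cone}]\le O(\Lambda^6/\sqrt T+\theta/\Lambda)=O(\theta/\Lambda).$$
On $\mathcal E$ this sum is nonnegative, by Proposition 1 and (1). The complement of $\mathcal E$ contributes at most $\theta/\Lambda$ in absolute value. Markov's inequality proves the last claim. ∎

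## 4 Classical implementation

**Theorem 1.** There is a classical sample-and-query algorithm with the following guarantee. Given $\theta$, $\xi$ and any normalised instance, with probability at least $1-\xi$ it outputs a $\theta$-solution in row-span form in time
$$\widetilde O\big(H\min\{\sqrt H,\gamma^2\}\big).$$
For LPs the time is $\widetilde O(H)$. The algorithm is not given $H$.

*Proof.* Consider a run with $\hat H\ge\Lambda^{18}H$. By Lemmas 4 and 5 below and Markov's inequality, with probability at least $0.9$ it ends within time $\widetilde O(\hat H\min\{\sqrt{\hat H},\gamma^2\})$, or $\widetilde O(\hat H)$ for an LP. Abort every run that exceeds this limit. By Proposition 2, a run with such a guess still accepts with probability at least $1/2$.

Try $\hat H=(m+r)2^l$ for $l=0,1,\dots$, making $\Lambda$ runs for each guess, and return the first output. By (2), the first guess of at least $\Lambda^{18}H$ is at most $2\Lambda^{18}H$. We pass it with probability at most $2^{-\Lambda}$.

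By Lemma 1 and Proposition 1, the probability that any of the $O(\Lambda^2)$ runs gives a wrong output is $O(\Lambda^2e^{-\Lambda})$. The time limits grow geometrically, which gives the stated bound. ∎

The rest of this section assumes $\hat H\ge\Lambda^{18}H$. Since $\theta t=O(\Lambda^7\sqrt t)$ for $t\le T+1$, Proposition 2 gives
$$W_{t+1}=\widetilde O(\sqrt t),\qquad\mathbb EB_t=\widetilde O(\sqrt t).\tag{9}$$

### 4.1 Implementation of the payoff oracle

**Lemma 4.** The payoff oracle can be implemented so that the time of the most expensive call in a run has expectation $\widetilde O(\min\{\sqrt H,\gamma^2\})$.

*Proof.* Let $Y_l$ be the number of times constraint $l$ was drawn before round $t$. Then $\vec u_{t-1,k}=\sum_lY_l\vec a_{lk}$. Let $\mathrm{tail}(D)$ be the sum of all but the $D$ largest counts. Choose the least integer $D\ge1$ with $\mathrm{tail}(D)^2\le tD$.

Keep the terms with the $D$ largest counts exactly. Replace the others by $D$ rows sampled in proportion to their counts, each with coefficient $\mathrm{tail}(D)/D$. The result $\tilde u$ is a combination of at most $2D$ rows, and
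$$\mathbb E\tilde u=\vec u_{t-1,k},\qquad\mathbb E\|\tilde u\|^2\le\|\vec u_{t-1,k}\|^2+t\le2N_{t,k}^2.$$

Now apply the inner product estimator of [Tan19]. Sample a coordinate $c$ from $A^{(k)}_{j,:}$ and return
$$Z=-\frac{\|A^{(k)}_{j,:}\|^2\,\tilde u_c}{A^{(k)}_{jc}N_{t,k}}.$$
If $c=0$ or the row vanishes, return zero. This estimator has the required mean, and $\mathbb EZ^2\le\mathbb E\|\tilde u\|^2/N_{t,k}^2\le2$. With the counts stored in a balanced tree with subtree sums, a call takes time $\widetilde O(D)$.

It remains to bound $D$. Clearly $D\le t=\widetilde O(\gamma^2)$. At most $D$ constraints have $\Delta_l<\sqrt{D/H}$, so $\mathrm{tail}(D)\le B_t\sqrt{H/D}$. Hence
$$D\le1+\sqrt H\,B_t/\sqrt t.$$
Since $B_t$ is increasing, applying (9) at powers of two and at $T$ gives $\mathbb E\max_tB_t/\sqrt t=\widetilde O(1)$. ∎

### 4.2 Implementation of the weights and probes

**Lemma 5.** A run can be implemented with $\widetilde O(\hat H)$ probes and $\widetilde O(\hat H)$ further time, both in expectation.

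*Proof.* **The target rates.** We have $(z^+)^{-2}\le z^+\chi(z)$, so
$$\sum_i\frac{\sigma_t^2}{g_{t,i}^2}\le\frac{\nu_tM_t}{\sigma_t}=\frac{\hat HM_t}{Kt^{3/2}}.$$
By (9), the expected sum over each dyadic block of rounds is $\widetilde O(\hat H)$.

By (3) and Jensen's inequality,
$$\frac{\sigma_t^2}{\Gamma_{t,i}^2}\le\frac{16}t\sum_{t/2<s\le t}\frac{\sigma_s^2}{g_{s,i}^2}.$$
Summed over $t$, these rates are at most 16 times the previous total. The cap $Kt$ contributes a rate of $1/t$ per index. Thus $\mathbb E\sum_{t,i}(\sigma_t/h_{t,i})^2=\widetilde O(\hat H)$.

**The weights.** Store the scores of each side in a balanced search tree. Each node holds the power sums of its subtree up to degree $O(\Lambda)$.

For a trial value of $\lambda$, split the relevant range of $z$ into $O(\Lambda)$ buckets: unit intervals below 1 and dyadic intervals above 1. On each bucket, $\chi$ varies by a constant factor. It also agrees with a Taylor polynomial of degree $O(\Lambda)$ up to relative error $e^{-3\Lambda}$. The tree therefore evaluates $\sum_i\chi(z_i)$ in time $\widetilde O(1)$.

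Bisection finds $\lambda_t$ with $\sum_i\chi(z_{t,i})=\nu_t(1\pm e^{-2\Lambda})$. Rejection sampling from the buckets then draws an index with probability exactly proportional to $\chi(z_{t,i})$.

This error in the normalisation does not affect Proposition 1. In Lemma 3 it adds at most $e^{-\Lambda}$ per round, by the convexity of $\Psi_t$ in $\lambda$ and the bounds following (3). Elsewhere it changes only constants.

**The probes.** Probe an index whenever either of two independent clocks rings.

The first clock rings with probability 1 if $z_{t,i}<1$, and with probability $4^{-l}$ if $z_{t,i}\in[2^l,2^{l+1})$. This lies between $(\sigma_t/g_{t,i})^2$ and four times that value. We find its rings by geometric skips within each bucket.

For the second clock, let $\bar\Gamma_{t,i}=\min\{\Gamma_{t,i},Kt\}$. The clock rings with probability $\min\{1,2\sigma_{t_0}^2/\bar\Gamma_{t_0,i}^2\}$, where $t_0$ is the time of its last reset. It is reset whenever it rings and at every power of two. The probability is therefore at least $(\sigma_t/\bar\Gamma_{t,i})^2$. It is at most eight times that value unless $\bar\Gamma$ has doubled since $t_0$, and each index has only $O(\Lambda)$ rings of that kind. We schedule these rings using geometric waiting times.

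The resulting probability $\pi_{t,i}$ is known exactly and meets the requirement of step 4. The expected number of probes is $\widetilde O(\hat H)$.

**The other variables.** Between two probes of an index, its values of $\hat L$ and $E$ are constant. So $\Gamma_{t,i}$ can be computed on demand from prefix sums of $\mu_s/s$ and $1/s$. The threshold in step 2 is monotone in $\tau$, so $N_{t,k}$ can also be computed on demand. Finally, $m+r+T=\widetilde O(\hat H)$ by (2). ∎

## 5 Quantum lower bound on every instance

**Theorem 2.** If a sound quantum solver solves an instance bounded by $1/8$ within $Q$ queries, then $Q\ge\sqrt H/68$.

*Proof.* Make the solver abstain if it has not finished after $Q$ queries, and defer its measurements. Let $(\bar v,\bar{\mathbf x},\bar{\mathbf y})$ be its mean output, conditioned on success. By convexity this is a $\theta$-solution. Let $\Delta_i$ be its slacks, so that $H\le\sum_i\Delta_i^{-2}$.

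For a successful output $(v,\mathbf x,\mathbf y)$, put
$$s_j=v+\theta-f_j(\mathbf x),\qquad s_k=\tilde f_k(\mathbf y)-v+\theta.$$
These numbers lie in $[0,3/4]$, and the conditional mean of $s_i$ is less than $\Delta_i$. For cones, this uses the concavity of $\tilde f_k$. Put $\epsilon_i=\min\{4\Delta_i,7/8\}$. By Markov's inequality, with probability at least $1/2$ the solver succeeds and $s_i<\epsilon_i$.

Define a modified instance $\mathcal P_i$ for each index.

- For a constraint $j$, decrease $b_j$ by $\epsilon_j$. Each output string describes the same $\mathbf x$ as before, and $f_j$ increases by $\epsilon_j$.
- For a cone $k$, decrease $A^{(k)}_{j0}$ by $\epsilon_k$ for all $j$. Then $\tilde f_k$ decreases by $\epsilon_k$.

Each $\mathcal P_i$ is normalised, and every output with $s_i<\epsilon_i$ is wrong for it. By soundness, the output distributions on the original instance and on $\mathcal P_i$ differ by at least $1/2-1/3=1/6$ in total variation.

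In each affected block of the oracle, the prepared state needs to move by at most $2\epsilon_i$. Composing that block with a rotation gives a valid oracle for $\mathcal P_i$ within operator distance $2\epsilon_i$.

Let $q_i$ be the total squared amplitude with which the solver queries the affected blocks on the original instance. The hybrid argument [BBBV97] and Cauchy–Schwarz give
$$\tfrac16\le2\epsilon_i\sqrt{Qq_i}\le8\Delta_i\sqrt{Qq_i}.$$
On each side, the affected blocks are disjoint, so $\sum_iq_i\le Q$. Hence $H\le2\cdot48^2Q^2$. ∎

**Corollary 1.** Suppose a sound quantum solver solves an instance bounded by $1/8$ within $Q$ queries. Then the algorithm of Theorem 1 solves it in time $\widetilde O(Q^2\min\{Q,\gamma^2\})$. If the instance is an LP, the time is $\widetilde O(Q^2)$.

The exponent 2 is optimal. For $A=0$, $\mathbf b\in\{0,-1/8\}^m$ and $\theta<1/16$, the problem is unstructured search.

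A zero-sum game is an LP with $\mathbf b=0$. The same arguments determine its sample complexity when the payoffs are noisy.

**Corollary 2.** Suppose each query returns one payoff plus independent standard Gaussian noise, and both strategies must be output explicitly. Then $\widetilde O(H)$ queries suffice to find a $\theta$-solution of any normalised game. On every game bounded by $1/8$, every sound classical solver needs $\Omega(H)$ queries.

*Proof.* Algorithm 1 uses only unbiased gain estimates with second moment at most 12. This gives the upper bound.

For the lower bound, repeat the proof of Theorem 2, shifting a whole row or column by $\epsilon_i$. If that row or column is queried $q_i$ times in expectation, the relative entropy between the transcripts is $q_i\epsilon_i^2/2$. Pinsker's inequality gives $q_i=\Omega(\Delta_i^{-2})$. Now sum over $i$. ∎

## 6 A super-quadratic speedup from one large cone

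**Theorem 3.** For all sufficiently large $\gamma$, there are two families of instances bounded by $1/8$, with $r=1$, $m=O(\gamma^2)$ and $n=\gamma^{O(1)}$, that have the following properties. The classical lower bounds apply to any algorithm that outputs a $\theta$-solution in row-span form with probability at least $2/3$ on every member of the family.

1. In the first family, $H=\Theta(\gamma^2)$ and $\Omega(\gamma^3)$ classical queries are necessary.
2. In the second family, $\Omega(\gamma^{12/5}/\log\gamma)$ classical queries are necessary. A sound quantum solver solves every member, in row-span form, within $\widetilde O(\gamma)$ queries.

We construct the families in Section 6.1. The two lemmas that follow complete the proof.

### 6.1 The instances

A primal point has the form $(1,\vec w)$. We require $\vec w$ to be orthogonal to one vector and correlated with $q$ others. The obvious solution combines all $q$ rows, which makes its orthogonality expensive to establish. The second family also contains a hidden row that can replace this combination. In the spirit of cheat sheets [ABK16], we encode its location in a period that a quantum algorithm can find [Sim97].

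Let $n_0=n-1$ be the least power of two exceeding $\gamma^{40}$. A *sign vector* has entries $\pm n_0^{-1/2}$. Let $C$ be a large constant. Put $q=\lfloor\gamma/(20C)\rfloor$ for the first family and $q=\lfloor\gamma^{4/5}\rfloor$ for the second. In both cases, put $\delta=C\theta\sqrt q$.

Choose a uniform sign vector $\vec a$ and uniform signs $s_1,\dots,s_q$. Obtain $\vec c_l$ by multiplying the entries of $\vec a$ by independent signs of mean $s_l/q$. Put $\vec h=6\delta\sum_l\vec c_l$. Both families have the constraints
$$\pm\langle\vec a,\vec w\rangle\le0,\qquad-\langle\vec c_l,\vec w\rangle\le-\delta\quad(1\le l\le q).$$

For the second family, let $m_0=\Theta(\gamma^2)$ be a power of two, and choose $j^*$ uniformly among $m_0$ indices. Add the constraints $\langle\vec d_j,\vec w\rangle\le1$ for these $m_0$ indices, and the constraint $\langle\vec p,\vec w\rangle\le1$. The new vectors are as follows.

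- For $j\ne j^*$, $\vec d_j$ is an independent uniform sign vector.
- The sign vector $\vec d_{j^*}$ has conditionally independent entries. Their means are the entries of $\vec h$, clipped to $[-n_0^{-1/2},n_0^{-1/2}]$.
- Index the coordinates by bit strings, and let $\omega$ be $j^*$ followed by a uniform nonzero string. Then $\vec p$ is uniform among sign vectors with $p_c=p_{c\oplus\omega}$ for all $c$.

Finally, divide every constraint by 8.

By Hoeffding's inequality, the following hold with probability $1-o(1)$. Each family consists of the outcomes satisfying the conditions that apply to it.

- (a) Consider the system formed by $\vec a$ and the vectors $\vec c_l-(s_l/q)\vec a$. In the second family, add $\vec d_{j^*}-\vec h$, the other $\vec d_j$, and $\vec p$. Its Gram matrix is entrywise within $\gamma^{-10}$ of a diagonal matrix with entries in $[0.9,1]$.
- (b) In the second family, every entry of $\sqrt{n_0}\,\vec h$ is $O(q\theta\sqrt{\log\gamma})=o(1)$ in absolute value.
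- (c) In the second family, $\sum_cp_cp_{c\oplus\omega'}\le1/3$ for all $\omega'\notin\{0,\omega\}$.

Put $\vec d=\vec h$ in the first family and $\vec d=\vec d_{j^*}$ in the second. By (a), the vector
$$\vec w^*=\tfrac12\big(\vec d-\langle\vec a,\vec d\rangle\vec a\big)$$
satisfies $\|\vec w^*\|\le1/2$, $\langle\vec a,\vec w^*\rangle=0$ and $\langle\vec c_l,\vec w^*\rangle\ge2.5\delta$.

The uniform distribution $\mathbf y^*$ on the first two constraints has $\tilde f(\mathbf y^*)=0$. So the optimal value is zero, and $H=O(\gamma^2+q/\delta^2+m)=O(\gamma^2)$. By (2), $H=\Theta(\gamma^2)$.

### 6.2 Classical lower bound

**Lemma 6.** The first family requires $\Omega(q^3)$ classical queries. The second requires $\Omega(\min\{q^3,\ \gamma^4/(q^2\log\gamma)\})$.

*Proof.* All row norms are fixed, and all sampled coordinates are uniform. Only entry queries give information. Suppose the algorithm makes $R$ of them, where $R$ is a sufficiently small constant times the claimed bound.

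**A necessary condition.** The output determines coefficients $z_0$ of $\vec a$, $z_l$ of $\vec c_l$ and $z_*$ of $\vec d_{j^*}$, up to a common factor $\beta\ge0$. Set $z_*=0$ in the first family, and put $\tilde z_l=z_l+6\delta z_*$.

Any $\theta$-solution has $v\le\theta$. Hence $|\langle\vec a,\vec w\rangle|\le16\theta$ and $\langle\vec c_l,\vec w\rangle\ge\delta-16\theta$. Expand $\vec w$ in the system of (a). Since $\|\vec w\|\le1$, its coefficients have $\ell_1$ norm $O(\gamma)$, so the errors in the Gram matrix contribute less than $\theta$. We obtain
$$\beta\Big|z_0+\frac1q\sum_ls_l\tilde z_l\Big|\le17\theta,\qquad\beta\tilde z_l\ge\delta-33\theta\ge\delta/2.$$
Success therefore implies
$$z_{\min}:=\min_l\tilde z_l>0\qquad\text{and}\qquad\Big|qz_0+\sum_ls_l\tilde z_l\Big|\le\frac{34\sqrt q}C\,z_{\min}.\tag{10}$$
This event depends only on the output, on $j^*$ and on the signs $s_l$. We show that it is unlikely under the unconditioned random construction.

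**Removing the hidden row.** In the second family, replace $\vec p$ by a uniform sign vector. The two experiments can be coupled to agree unless two queried coordinates differ by $\omega$. This has probability $O(R^2m_0/n_0)=o(1)$.

Next, replace $\vec d_{j^*}$ by a uniform sign vector. After this replacement, $j^*$ is independent of the transcript, so its row receives at most $R/m_0$ queries in expectation. Condition on the signs, on $\vec a$, and on vectors $\vec c_l$ satisfying (b). Each query to that row contributes $O(q^2\theta^2\log\gamma)$ to the relative entropy. The total is $O(Rq^2\log\gamma/\gamma^4)$. By Pinsker's inequality, the two replacements change the probability of (10) by at most $0.01+o(1)$.

**The remaining uncertainty.** Reveal $\vec a$ for free. A query to a new entry of $\vec c_l$ is now a toss of a coin with mean $s_l/q$. Given the transcript, the signs $s_l$ are independent. The odds of $s_l=1$ are $((q+1)/(q-1))^{S_l}$, where $S_l$ is the sum of the observed tosses of coin $l$.

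Since $R\le q^3/2000$, at least $q/2$ coins are tossed at most $q^2/1000$ times. By Kolmogorov's inequality, the partial sums of a given coin leave $[-q,q]$ within that many tosses with probability at most $0.002$. So, with probability at least $0.99$, at least $q/4$ signs have posterior odds in $[e^{-3},e^3]$.

Each such sign is a mixture of a constant and a fair sign, with weight at least $0.09$ on the fair sign. With probability $1-o(1)$, at least $q/50$ of them use the fair component. Condition on which ones do, on all the other signs, and on $j^*$.

We now use the Littlewood–Offord bound of Erdős [Erd45]. A sum of $N$ independent fair signs with coefficients at least $z_{\min}$ lies in a given interval of length $z_{\min}$ with probability $O(N^{-1/2})$. Thus (10) has conditional probability $O(1/C+1/\sqrt q)$. For large $C$, the overall success probability is below $1/2$. ∎

### 6.3 Quantum algorithm

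**Lemma 7.** There is a sound quantum solver that solves every member of the second family, in row-span form, within $\widetilde O(\gamma)$ queries.

*Proof.* We use amplitude estimation and amplification [BHMT02]. On any normalised instance, $\alpha_{j1}$ and $\langle\vec a_{j1},\vec a_{j'1}\rangle$ are fixed multiples of amplitudes of circuits with $O(1)$ queries. So is the norm of a combination of two vector parts with bounded coefficients. Each of these quantities can be estimated coherently to error $\epsilon$ with $\widetilde O(1/\epsilon)$ queries and failure probability $\gamma^{-10}$.

**Finding a candidate.** Prepare $\vec p$ and measure it in the Hadamard basis. The outcome is always orthogonal to $\omega$. By (c), it is orthogonal to any other fixed nonzero string with probability at most $2/3$. So $O(\log n_0)$ samples determine $\omega$, and hence $j^*$, with high probability.

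Compute an estimate $\kappa\in[-1,1]$ of $\langle\vec a,\vec d_{j^*}\rangle$ with error at most $\theta$. The candidate is
$$v=0,\qquad\vec w=\tfrac12(\vec d_{j^*}-\kappa\vec a),\qquad\mathbf y=\mathbf y^*.$$
On inputs outside the family, run the same procedure on the rows in the same positions. Abstain if it produces no candidate within the query budget.

**Checking the candidate.** Estimate $\|\vec w\|$, $\tilde f(\mathbf y)$ and the first two values $f_j$ to error $\theta/4$. Abstain unless the estimates imply $\|\vec w\|\le1$ and the corresponding inequalities of Definition 1.

On the family, the next $q$ constraints have $f_j\le-\delta/8$. A test that distinguishes this from $f_j>0$ costs $\widetilde O(1/\delta)$ queries. Search for a constraint that fails the test, at cost $\widetilde O(\sqrt q/\delta)=\widetilde O(\gamma)$.

The remaining constraints have $f_j\le-1/32$ on the family, so the same search over them costs $\widetilde O(\sqrt{m_0})=\widetilde O(\gamma)$. Abstain if either search finds a failure.

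On any normalised input, an invalid candidate fails one of these checks with high probability, so the solver is sound. On the family, all the checks pass with high probability. ∎

Substituting the two values of $q$ into Lemma 6, and applying Lemma 7, proves Theorem 3.

## References

- [ABK16] S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC 2016.
- [BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.
- [BDGV26] F. Brandão, A. Dalzell, A. Gilyén, F. Vasconcelos. Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302.
- [BGJST23] A. Bouland, Y. Getachew, Y. Jin, A. Sidford, K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. arXiv:2301.03763.
- [BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
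- [CHKO26] S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.
- [CHW12] K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. *J. ACM* 59, 2012.
- [Erd45] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.
- [FDM25] M. I. Franco Garrido, A. Dalzell, S. McArdle. Quantum and classical algorithms for SOCP based on the multiplicative weights update method. arXiv:2507.14127.
- [Fre75] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
- [GK95] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.* 18, 1995.
- [HLYZ26] Y. Huang, L. Li, Z. Ye, S. Zheng. Optimal separations between randomized and quantum query complexity under permutation symmetry. arXiv:2611.08919.
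- [ILTW25] S. Ito, H. Luo, T. Tsuchiya, Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. COLT 2025.
- [JZ26] J. Jiang, M. Zhang. An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. arXiv:2602.12513.
- [MBJR24] A. Maiti, R. Boczar, K. Jamieson, L. Ratliff. Near-optimal pure exploration in matrix games. AISTATS 2024.
- [MJR23] A. Maiti, K. Jamieson, L. Ratliff. Instance-dependent sample complexity bounds for zero-sum matrix games. AISTATS 2023.
- [RS20] C. Rouyer, Y. Seldin. Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits. COLT 2020.
- [Sim97] D. Simon. On the power of quantum computation. *SIAM J. Comput.* 26, 1997.
- [Tan19] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.
- [WYLC21] D. Wang, X. You, T. Li, A. Childs. Quantum exploration algorithms for multi-armed bandits. AAAI 2021.
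- [ZS21] J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR* 22, 2021.
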